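# Mean-Square Degradability and the Dimension Dependence of Low-Noise Additivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A channel close to the identity is approximately degradable, with an error that is uniform in the dimension. We ask when the exact additivity properties of degradable channels survive as well. We call a channel *mean-square degradable* if its formal degrading map, which need not be positive, obeys the Kadison–Schwarz inequality on average in the optimal output state.

For channels of bounded dimension, and for irreducibly covariant channels of bounded Kraus rank in any dimension, we prove a dichotomy within a distance of the identity that depends only on the bound. A mean-square degradable channel has a single-letter quantum capacity that is additive with every degradable channel. Any other channel beats the sum of the single-letter rates when paired with a sufficiently large erasure channel of any erasure probability in $(0,1/2]$. For noisy Landau–Streater channels, on a noise interval common to all spins, the first alternative holds exactly when $j\ge3/2$.

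We then show that no neighborhood of the identity is single-letter uniformly in both dimension and Kraus rank. For each $0<p\le10^{-4}$, a Pauli channel on $O(p^{-1}\ln^2(1/p))$ qubits with error probability at most $p$ has capacity above the hashing rate, although hashing is optimal for one use. For every input dimension $d\ge50$, a channel with a larger output space and recovery error at most $7/d$ has superadditive coherent information on two uses. This matches the known guarantee $10^{-5}/d$ up to a constant.

## I. Introduction

Covariant noise allows one to enlarge a quantum system while keeping the noise model fixed. Lo, Lee, and Hsieh [1] used noisy Landau–Streater (NLS) channels in this way. They proved a quadratic bound on the degradability error that is uniform in the spin. They extended it to a class of channels in which both the dimension and the Kraus count are unbounded. The present paper asks how much of this uniformity holds for exact statements about capacity.

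The quantum capacity is a regularized coherent information [2]. For degradable channels the regularization is unnecessary, and the capacities of any two of them add [3]. Approximate degradability gives approximate versions of these properties [4]. Leditzky, Leung, and Smith applied it to low-noise channels [5], and a dimension-free quadratic error bound is now known for all of them [6].

Exact results are recent. Bhalerao et al. [7] proved that the capacity is single-letter when the one-use coherent information is within $1/(12d^2)$ bits of its largest possible value, where $d$ is the input dimension. Mao and Fang [8] proved this for recovery error at most $10^{-5}/d$, and for depolarizing noise up to about $1/d$. Das [9] obtained further regions with the same scaling. These general guarantees shrink with $d$, and their measurement-based proofs do not show whether they must. Additivity with a different channel is a separate matter, since the low-noise qubit depolarizing channel is superadditive with the half-damping channel [7, Proposition 5].

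We obtain four results.

*(i) A characterization of additivity with degradable channels.* Consider a sufficiently low-noise channel that has bounded dimension, or is irreducibly covariant with bounded Kraus rank. Its single-letter rate stays exact alongside every degradable channel if and only if one explicit quadratic form is positive semidefinite. Otherwise an erasure channel of arbitrarily small erasure probability already gives a gain (Theorems 1 and 2).

*(ii) A spin threshold.* On a noise interval common to all spins, NLS channels have this additivity exactly for $j\ge3/2$, although none of them is degradable (Theorem 3).

*(iii) Failure of hashing at arbitrarily low noise.* There are multiqubit Pauli channels of arbitrarily small error probability whose capacity exceeds their one-use coherent information (Theorem 4).

*(iv) The optimal order of the single-letter radius.* For general channels, the $1/d$ scaling of Ref. [8] is optimal (Theorem 5).

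Several earlier ideas enter the proofs. The upper bound we evaluate is the completely coherent information of Cross, Li, and Smith [10], which also bounds the capacity with symmetric side channels [11]. Our comparison of relative entropy with a quadratic form refines an approach of Gao and Rouzé [12]: we cannot afford their multiplicative constant. The inputs that give gains combine quantum fingerprints [13] with entropic log-singularities [14]. The closest precursors of Theorem 5 are the damping example of Ref. [7] and its use in Ref. [9, Theorem 5].

Other nondegradable channels with additive capacity appear in Ref. [15]. Fisher-information comparisons are related to capacities in Refs. [16,17], and unassisted capacities of certain Landau–Streater channels are obtained in Ref. [18]. We know Refs. [17,18] only through their description in Ref. [9].

Section II fixes notation. Sections III and IV prove the two directions of the characterization, and Sec. V combines them. Sections VI and VII give the counterexamples, whose one-use optimizations are in the appendices.

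## II. Preliminaries and channel model

### A. Capacities, complementary channels, and stationary inputs

Spaces are finite dimensional and logarithms are natural. We write $\|\cdot\|$ for the operator norm, $h$ for binary entropy, and $\pi_d=I/d$. The diamond norm carries no factor $1/2$. A channel $\mathcal N:A\to B$ with linearly independent Kraus operators $K_\mu$ has complement $\mathcal N^c:A\to E$ given by $\mathcal N^c(X)_{\mu\nu}=\operatorname{tr}(K_\mu XK_\nu^\dagger)$. Put
$$
I_c(\rho,\mathcal N)=S(\mathcal N(\rho))-S(\mathcal N^c(\rho)),\quad
Q^{(1)}(\mathcal N)=\max_\rho I_c(\rho,\mathcal N),\quad
Q(\mathcal N)=\sup_n\tfrac1nQ^{(1)}(\mathcal N^{\otimes n}).
$$
The erasure channel $\mathcal E_{q,M}$ has input dimension $M$ and erasure probability $q$. For $q\le1/2$ it is degradable, with capacity $(1-2q)\ln M$.

Following Ref. [10], define
$$
U(\mathcal N)=\sup_{\rho_{AR}}\,[S(BR)-S(ER)],
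$$
where $R$ is arbitrary. Replacing $B_i$ by $E_i$ one site at a time gives
$$
Q^{(1)}(\mathcal N_1\otimes\cdots\otimes\mathcal N_n)\le\sum_iU(\mathcal N_i). \tag{1}
$$
Strong subadditivity gives $U=Q^{(1)}$ for degradable channels. Symmetric channels, such as $\mathcal E_{1/2,M}$, are degradable with zero capacity. The capacity $Q_{ss}$ with free symmetric side channels [11] therefore satisfies
$$
Q(\mathcal N)\le Q(\mathcal N\otimes\mathcal E_{1/2,M})\le Q_{ss}(\mathcal N)\le U(\mathcal N). \tag{2}
$$

Call a state $\tau$ *stationary* if $\beta=\mathcal N(\tau)$ and $\sigma=\mathcal N^c(\tau)$ are faithful and
$$
\mathcal N^{c\dagger}(\ln\sigma)-\mathcal N^\dagger(\ln\beta)=I_c(\tau,\mathcal N)\,I. \tag{3}
$$
The left side is the gradient of $I_c$, so a faithful maximizer with faithful outputs is stationary. Products of stationary states are stationary. Expanding the relative entropies gives, for every input $\rho_{AR}$,
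$$
S(BR)-S(ER)=I_c(\tau,\mathcal N)+D_E-D_B, \tag{4}
$$
where $D_B=D(\rho_{BR}\|\beta\otimes\rho_R)$ and $D_E=D(\rho_{ER}\|\sigma\otimes\rho_R)$.

A channel is *irreducibly covariant* if it commutes with conjugation by an irreducible group of unitaries. Its Kraus span is then invariant. By Schur's lemma, $\pi$ is stationary and $\beta=\pi$.

### B. Mean-square degradability

For a faithful state $\omega$, write $|Y|_\omega^2=\operatorname{tr}(\omega YY^\dagger)$. If $\|\mathcal N-\mathrm{id}\|_\diamond<1$, then $\mathcal N$ is invertible as a linear map. The only candidate for a degrading map then has adjoint
$$
\Theta=(\mathcal N^\dagger)^{-1}\circ\mathcal N^{c\dagger}.
$$
This map is unital and preserves adjoints. The channel is degradable exactly when $\Theta$ is completely positive.

**Definition.** An invertible channel is *mean-square degradable* at a faithful state $\tau$ if
$$
|\Theta(Y)|_\beta\le|Y|_\sigma\qquad\text{for all operators }Y\text{ on }E. \tag{5}
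$$

This is the Kadison–Schwarz inequality $\Theta(Y)\Theta(Y)^\dagger\le\Theta(YY^\dagger)$, averaged in $\beta$. Non-Hermitian $Y$ are included.

The dual form uses the right-logarithmic-derivative Fisher information. When $\Phi(\tau)$ is faithful, put
$$
r_\Phi(Z)=\operatorname{tr}\big[\Phi(Z\tau)\,\Phi(\tau)^{-1}\Phi(Z\tau)^\dagger\big].
$$
Write $r_B$ and $r_E$ for $\Phi=\mathcal N$ and $\Phi=\mathcal N^c$. Choosing Kraus operators that diagonalize $\sigma$ gives
$$
r_E(Z)=\sum_\mu\|\mathsf P(K_\mu Z\sqrt\tau)\|_2^2, \tag{6}
$$
where $\mathsf P$ is the Hilbert–Schmidt projection onto $\operatorname{span}\{K_\nu\sqrt\tau\}$.

**Lemma 1.** *Condition (5) holds if and only if $r_E(Z)\le r_B(Z)$ for all $Z$.*

*Proof.* By Cauchy–Schwarz,
$$
\sqrt{r_E(Z)}=\sup_{Y\neq0}\frac{|\operatorname{tr}[\mathcal N^c(Z\tau)Y]|}{|Y|_\sigma}
=\sup_{Y\ne0}\frac{|\operatorname{tr}[\mathcal N(Z\tau)\Theta(Y)]|}{|Y|_\sigma}.
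$$
Under (5) this is at most $\sqrt{r_B(Z)}$. If $Y$ violates (5), choose $Z$ with $\mathcal N(Z\tau)=\Theta(Y)^\dagger\beta$. Then $r_B(Z)=|\Theta(Y)|_\beta^2$ and $r_E(Z)\ge|\Theta(Y)|_\beta^4/|Y|_\sigma^2>r_B(Z)$. ∎

### C. The NLS family

Let $J_1,J_2,J_3$ be the spin-$j$ generators, $\kappa=j(j+1)$, and $L_k=J_k/\sqrt\kappa$. The NLS channel is
$$
\mathscr M_{j,p}(X)=(1-p)X+p\sum_{k=1}^3L_kXL_k .
$$
For $0<p<1$ it is irreducibly covariant, has Kraus rank four, and lies within $2p$ of the identity. Its coherent information at $\pi$ is
$$
q_j(p)=\ln(2j+1)-h(p)-p\ln3 .
$$

## III. Superadditivity with a nearly perfect erasure channel

The result of this section needs no assumption on the noise strength.

**Theorem 1 (Erasure-assisted gain).** *Let $\tau$ be stationary for $\mathcal N$, and suppose that $r_E(Z)>r_B(Z)$ for some $Z$. For every $0<q\le1/2$ and all sufficiently large $M$,*
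$$
Q(\mathcal N\otimes\mathcal E_{q,M})>I_c(\tau,\mathcal N)+Q(\mathcal E_{q,M}).
$$

Normalize $\operatorname{tr}(Z\tau Z^\dagger)=1$. We attach an $M$-dimensional fingerprint register to $M$ inputs:
$$
\rho_M=W_Z\,\tau^{\otimes M}W_Z^\dagger,\qquad W_Z=\frac1{\sqrt M}\sum_{i=1}^MZ_i\otimes|i\rangle, \tag{7}
$$
where $Z_i$ acts on the $i$th input.

**Lemma 2.** *Let $\Phi$ be a channel with $\omega=\Phi(\tau)\ge I/\Lambda$. Put $r=r_\Phi(Z)$ and $\Omega=\omega^{\otimes M}\otimes\pi_M$. Then*
$$
\big|D\big((\Phi^{\otimes M}\otimes\mathrm{id})(\rho_M)\,\|\,\Omega\big)-r\ln M\big|\le\ln(2\Lambda).
$$

*Proof.* Define
$$
Y=\Phi(Z\tau)\omega^{-1},\qquad \Delta=\Phi(Z\tau Z^\dagger)-Y\omega Y^\dagger. \tag{8}
$$
Two-positivity of $\Phi$ and a Schur complement give $\Delta\ge0$. Also $\operatorname{tr}\Delta=1-r$. The output state is
$$
W_Y\omega^{\otimes M}W_Y^\dagger+\frac1M\sum_i\Delta_i\otimes\omega^{\otimes(M-1)}\otimes|i\rangle\langle i|=r\xi_1+(1-r)\xi_0,
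$$
where $\xi_0,\xi_1$ are states and a term of zero weight is omitted. Its relative entropy to $\Omega$ is at most $rD(\xi_1\|\Omega)+(1-r)D(\xi_0\|\Omega)$, and at least this quantity minus $\ln2$. Moreover,
$$
D(\xi_0\|\Omega)=D\big(\Delta/(1-r)\,\|\,\omega\big)\in[0,\ln\Lambda].
$$
It remains to show that $|D(\xi_1\|\Omega)-\ln M|\le\ln\Lambda$.

Put $\hat Y=Y/\sqrt r$ and $G=\omega^{-1/2}\hat Y\omega^{1/2}$. Then $\|W_G\|^2\le\|G\|^2\le\Lambda$. Hence $\xi_1\le\|G\|^2M\,\Omega$, which gives the upper bound.

For the lower bound, $\xi_1$ has the same nonzero spectrum as
$$
\xi'=(\omega^{1/2})^{\otimes M}W_{\hat Y}^\dagger W_{\hat Y}(\omega^{1/2})^{\otimes M}.
$$
Both $\xi'$ and the marginal of $\xi_1$ on the $M$ outputs are mixtures of product states with $M-1$ factors equal to $\omega$. For such a mixture, the expectation of $-\ln\omega^{\otimes M}$ lies between $(M-1)S(\omega)$ and $(M-1)S(\omega)+\ln\Lambda$. Therefore
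$$
S(\xi_1)\le(M-1)S(\omega)+\ln\Lambda,\qquad-\operatorname{tr}(\xi_1\ln\Omega)\ge(M-1)S(\omega)+\ln M .
$$
Subtracting gives the lower bound. ∎

*Proof of Theorem 1.* Choose $\Lambda$ with $\beta,\sigma\ge I/\Lambda$. Apply (7) to blocks of $w$ uses, with $\tau^{\otimes w}$ and $Z^{\otimes w}$. The block coefficients are $r_B^w$ and $r_E^w$.

Send the fingerprint through $\mathcal E_{q,M}$, for which $\pi_M$ is stationary. The environment receives it with probability $q$. By data processing, the receiver's relative entropy is at most its value without erasure. Equation (4) and Lemma 2 give
$$
\begin{aligned}
&I_c(\rho_M,\mathcal N^{\otimes wM}\otimes\mathcal E_{q,M})-wM\,I_c(\tau,\mathcal N)-(1-2q)\ln M\\
&\qquad\ge(q\,r_E^w-r_B^w)\ln M-2\ln(2\Lambda^w).
\end{aligned} \tag{9}
$$
Choose $w$ with $qr_E^w>r_B^w$. The right side is then positive for all large $M$. Adding $wM-1$ erasure channels with maximally mixed inputs proves the theorem. ∎

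## IV. A dimension-uniform relative-entropy comparison

We now prove the converse direction at low noise. Let $\mathcal S$ be the range of $\Theta$, and let $\mathcal T$ be the span of products of two elements of $\mathcal S$. Both spaces are closed under adjoints, and $I\in\mathcal S\subseteq\mathcal T$.

**Proposition 1.** *For every $\Lambda\ge1$ there are $\varepsilon_0,c_0>0$ with the following property. Let $0<\varepsilon=\|\mathcal N-\mathrm{id}\|_\diamond\le\varepsilon_0$, and let $\tau$ be faithful. Assume:*

*(H1) $\rho_{ER}\le\Lambda\,\sigma\otimes\rho_R$ for every input $\rho_{AR}$;*

*(H2) $\dim\mathcal T\le\Lambda$, and $\|T\|^2\le\Lambda|T|_\beta^2$ for all $T\in\mathcal T$.*

*Then $D_E\le D_B+e^{-c_0/\varepsilon}$ for every $\rho_{AR}$. If $R$ is trivial, or if $\mathcal N$ is mean-square degradable at $\tau$, then $D_E\le D_B$.*

The difficulty is that $\rho_R$ can have arbitrarily large eigenvalue ratios. Both relative entropies contain logarithms of these ratios, and (5) compares their coefficients with no margin. We must keep those coefficients exact while controlling the nonlinear terms.

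Throughout the proof, $c$, $C$, $C_1$ and $t_0$ are positive constants depending only on $\Lambda$. The value of $C$ may change between lines.

### A. Two estimates for the formal degrading map

We repeatedly use the following fact. If $a\ge0$ and $b>0$ are operators and $t>0$, then
$$
ay+tyb=a^{1/2}zb^{1/2}\quad\Longrightarrow\quad\|y\|\le\frac{\|z\|}{2\sqrt t}. \tag{10}
$$
It follows by applying Cauchy–Schwarz to $y=\int_0^\infty e^{-ua}a^{1/2}zb^{1/2}e^{-utb}\,du$.

Let $\theta\ge0$ be the least number with $|\Theta(Y)|_\beta^2\le(1+\theta)|Y|_\sigma^2$ for all $Y$. Mean-square degradability means $\theta=0$. For $T=\Theta(Y)$, the Schwarz inequality for $\mathcal N^{c\dagger}$ and (H2) give
$$
|Y|_\sigma\ge|\mathcal N^\dagger(T)|_\tau\ge|T|_\tau-\varepsilon\|T\|\ge\big(\sqrt{1-\varepsilon\Lambda}-\varepsilon\sqrt\Lambda\big)|T|_\beta .
$$
Thus $\theta\le C\varepsilon$.

Next let $\xi=\mathcal N^c(\rho)-\sigma$ for a state $\rho$. By continuity of Stinespring dilations [19], $\mathcal N$ and $\mathrm{id}$ have dilations within $\sqrt\varepsilon$ of each other in operator norm. Hence $\|\xi\|_1\le4\sqrt\varepsilon$. By (H1) and (10), the solution of $\sigma y+y\sigma=\xi$ has $\|y\|\le\Lambda/2$. Cauchy–Schwarz now gives
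$$
|\operatorname{tr}(\xi Y)|^2\le\operatorname{tr}(\xi y)\,\big(|Y|_\sigma^2+|Y^\dagger|_\sigma^2\big)\le2\Lambda\sqrt\varepsilon\,\big(|Y|_\sigma^2+|Y^\dagger|_\sigma^2\big).
$$
If $\operatorname{tr}(\sigma Y)=0$, this bounds the numerical radius of $\mathcal N^{c\dagger}(Y)$. The operator norm is at most twice the numerical radius, and $(\mathcal N^\dagger)^{-1}$ has norm at most two when $\varepsilon\le1/2$. For such $Y$,
$$
|\Theta(Y)|_\beta^2+|\Theta(Y)^\dagger|_\beta^2\le\delta^2\big(|Y|_\sigma^2+|Y^\dagger|_\sigma^2\big),\qquad\delta^2=64\Lambda\sqrt\varepsilon. \tag{11}
$$

### B. Reduction to quadratic forms

Restrict $R$ to the support of $\rho_R=\sum_i\lambda_i|i\rangle\langle i|$. Put $\omega_B=\beta\otimes\rho_R$ and $\omega_E=\sigma\otimes\rho_R$. For $O\in\{B,E\}$, let $X^O=\rho_{OR}-\omega_O$. The resolvent representation of relative entropy [20] reads
$$
D_O=\int_0^\infty F_t^O\,g(t)\,dt,\qquad g(t)=\frac t{(1+t)^2},
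$$
where $F_t^O=\operatorname{tr}(X^OY)$ and $Y$ solves $\rho_{OR}Y+tY\omega_O=X^O$. In the eigenbases of the two states it reduces to
$$
\int_0^\infty\frac{(x-y)^2}{x+ty}\,g(t)\,dt=x\ln(x/y)-x+y .
$$
Completing the square gives
$$
F_t^O=\max_Y\Big\{2\operatorname{Re}\operatorname{tr}(Y^\dagger X^O)-|Y|_{\omega_O}^2-t|Y^\dagger|_{\omega_O}^2-\operatorname{tr}(X^OYY^\dagger)\Big\}. \tag{12}
$$

Deleting the last term of (12) defines three quadratic quantities:

- $\mathsf E_t$ is the resulting maximum for $O=E$.
- $\mathsf B_t$ is the maximum for $O=B$ over $Y\in\mathcal S\otimes\mathcal B(R)$.
- $\mu$ is the maximum for $O=B$ and $t=1$ over $Y\in\mathcal T\otimes\mathcal B(R)$.

Each is a squared dual norm of $X^O$. For $t\ge1$ we have $\mathsf B_t\le\mu$ and $\mathsf E_t\le\mathsf E_1$. Since $YY^\dagger$ is Hermitian and $|YY^\dagger|_\omega\le\|Y\|\,|Y|_\omega$,
$$
|\operatorname{tr}(X^EYY^\dagger)|\le\sqrt{2\mathsf E_1}\,\|Y\|\,|Y|_{\omega_E},\qquad
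|\operatorname{tr}(X^BYY^\dagger)|\le\sqrt{2\mu}\,\|Y\|\,|Y|_{\omega_B}. \tag{13}
$$
The second bound is for $Y\in\mathcal S\otimes\mathcal B(R)$.

*The environment.* Let $t\ge1$. The maximizer in (12) is $Y=(1+1/t)Y_1-I/t$, where $\rho_{ER}Y_1+tY_1\omega_E=\rho_{ER}$. By (H1), $\|\rho_{ER}^{1/2}\omega_E^{-1/2}\|\le\sqrt\Lambda$. Thus (10) gives $\|Y\|\le2\sqrt{\Lambda/t}$. With $N^2=|Y|_{\omega_E}^2+t|Y^\dagger|_{\omega_E}^2$, Eq. (13) yields
$$
F_t^E\le2\sqrt{\mathsf E_t}\,N-N^2+\sqrt{2\mathsf E_1}\,\|Y\|N\le\mathsf E_t+Ct^{-1/2}\mathsf E_1. \tag{14}
$$

*The receiver.* First expand $T\in\mathcal T\otimes\mathcal B(R)$ as $\sum_aT_a\otimes y_a$, with the $T_a$ orthonormal for $|\cdot|_\beta$. By (H2), $TT^\dagger\le\Lambda^2I\otimes\sum_ay_ay_a^\dagger$. Hence $\operatorname{tr}(\rho_{BR}TT^\dagger)\le\Lambda^2|T|_{\omega_B}^2$, and
$$
F_1^B\ge\mu/\Lambda^2. \tag{15}
$$

Next choose a basis $S_a$ of $\mathcal S$ that is orthonormal for $|S|_\beta^2$ and orthogonal for $|S^\dagger|_\beta^2$. By (H2), $k_a=|S_a^\dagger|_\beta^2\ge1/\Lambda$. The maximizer defining $\mathsf B_t$ is $Y=\sum_aS_a\otimes y_a$, where
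$$
\rho_Ry_a+tk_a\,y_a\rho_R=\operatorname{tr}_B[(S_a^\dagger\otimes I)X^B]=:\rho_R^{1/2}z_a\rho_R^{1/2}.
$$
For any state $\xi_{BR}$ with marginal $\rho_R$, the map $S\mapsto\rho_R^{-1/2}\operatorname{tr}_B[(S\otimes I)\xi]\rho_R^{-1/2}$ is positive and unital, hence contractive. It follows that $\|z_a\|\le2\sqrt\Lambda$, and (10) gives $\|Y\|\le Ct^{-1/2}$. Also $|Y|_{\omega_B}^2\le\mathsf B_t$. Inserting this $Y$ into (12) and using (13) gives
$$
F_t^B\ge\mathsf B_t-Ct^{-1/2}\mu\qquad(t\ge1). \tag{16}
$$
The same basis shows that
$$
\mathsf B_t=\sum_{a,i,j}\frac{\lambda_i\lambda_j|(z_a)_{ij}|^2}{\lambda_i+tk_a\lambda_j}\le\frac Ct. \tag{17}
$$

*Integration.* The function $F_t^O$ decreases in $t$, and $F_t^O\le F_1^O/t$ for $t\le1$. By (15), the interval $[0,1]$ contributes at least $\mu/(6\Lambda^2)$ to $D_B$. Fix $t_0\ge1$ so large that the error in (16), integrated over $t\ge t_0$, is at most half of this. With $c=1/(24\Lambda^2)$, Eqs. (14)–(16) give
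$$
D_B\ge2c\mu+\int_{t_0}^\infty\mathsf B_t\,g\,dt,\qquad D_E\le C_1\mathsf E_1+\int_{t_0}^\infty\mathsf E_t\,g\,dt .
$$
Consequently,
$$
D_B-D_E\ge\Big[c\mu-\theta\int_{t_0}^\infty\mathsf B_t\,g\,dt\Big]
+\Big[c\mathsf B_1-C_1\mathsf E_1+\int_{t_0}^\infty\big((1+\theta)\mathsf B_t-\mathsf E_t\big)g\,dt\Big]. \tag{18}
$$

### C. A block estimate

*Proof of Proposition 1.* We show that the second bracket in (18) is nonnegative. Write $X^O=\sum_{i,j}X^O_{ij}\otimes|i\rangle\langle j|$ and define
$$
b_{ij}(s)=\sup_{0\ne Y\in\mathcal S}\frac{|\operatorname{tr}(Y^\dagger X^B_{ij})|^2}{|Y|_\beta^2+s|Y^\dagger|_\beta^2},\qquad
e_{ij}(s)=\sup_{Y\ne0}\frac{|\operatorname{tr}(Y^\dagger X^E_{ij})|^2}{|Y|_\sigma^2+s|Y^\dagger|_\sigma^2}.
$$
Then $\mathsf B_t=\sum_{i,j}\lambda_i^{-1}b_{ij}(t\lambda_j/\lambda_i)$, and likewise for $\mathsf E_t$. Dropping indices, we have
$$
e(s)\le(1+\theta)b(s),\qquad e(1)\le\delta^2b(1),\qquad b(s)\le(1+\Lambda)\min\{1,1/s\}\,b(1). \tag{19}
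$$
The first inequality follows from $\operatorname{tr}(Y^\dagger X^E_{ij})=\operatorname{tr}(\Theta(Y)^\dagger X^B_{ij})$. For the second, $X^E_{ij}$ is traceless, so the supremum may be restricted to $\operatorname{tr}(\sigma Y)=0$, where (11) applies. The third follows from (H2), which makes $|Y|_\beta^2$ and $|Y^\dagger|_\beta^2$ comparable within a factor $\Lambda$.

Since $X^E$ is Hermitian, the pairs $(i,j)$ and $(j,i)$ contribute equally to $\mathsf E_1$. Every pair contributes nonnegatively to the other two terms of the bracket. It therefore suffices to prove, for $x=\lambda_j/\lambda_i\le1$, that
$$
2C_1e(x)\le c\,b(x)+\int_{t_0}^\infty\big[(1+\theta)b(tx)-e(tx)\big]g(t)\,dt. \tag{20}
$$
For $\delta\le s\le1$, Eq. (19) gives
$$
e(s)\le e(1)/s\le\delta\,b(1)\le\delta\,b(s). \tag{21}
$$
If $x\ge\delta$, this proves (20) once $2C_1\delta\le c$.

If $x<\delta$, keep only $t\in[t_0\delta/x,1/x]$ in the integral. For $\delta\le1/(2t_0)$, Eq. (21) and $g(t)\ge1/(4t)$ bound the integrand below by $b(1)/(8t)$. The right side of (20) is thus at least $\frac18b(1)\ln[1/(t_0\delta)]$. The left side is at most $4C_1(1+\Lambda)b(1)$ when $\theta\le1$. So (20) holds for sufficiently small $\varepsilon_0$.

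It remains to bound the first bracket in (18). It is nonnegative if $\theta=0$. If $R$ is trivial, (19) gives $\mathsf B_t\le(1+\Lambda)\mu/t$, so it is nonnegative for small $\varepsilon_0$.

In general, split its integral at $t=e^{c/\theta}$ and use $g(t)\le1/t$. Apply $\mathsf B_t\le\mu$ below the split and (17) above it. The bracket is at least $-C\theta e^{-c/\theta}$. Since $\theta\le C\varepsilon$, the proposition follows. ∎

## V. Capacity consequences

### A. The dichotomy

**Theorem 2 (Low-noise dichotomy).** *For every integer $m\ge2$ there are $\varepsilon_m,c_m>0$ with the following property. Let $\mathcal N$ be a channel on $\mathbb C^d$ with $0<\varepsilon=\|\mathcal N-\mathrm{id}\|_\diamond\le\varepsilon_m$. Assume one of the following:*

*(A) $d\le m$, and $\tau$ is a maximizer of $I_c(\cdot,\mathcal N)$;*

*(B) $\mathcal N$ is irreducibly covariant with Kraus rank at most $m$, $d$ is arbitrary, and $\tau=\pi$.*

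*Then $Q^{(1)}(\mathcal N)=I_c(\tau,\mathcal N)$ and $Q_{ss}(\mathcal N)\le Q^{(1)}(\mathcal N)+e^{-c_m/\varepsilon}$. Moreover, the following are equivalent.*

1. *$\mathcal N$ is mean-square degradable at $\tau$.*
2. *$U(\mathcal N)=Q^{(1)}(\mathcal N)$.*
3. *$Q_{ss}(\mathcal N)=Q^{(1)}(\mathcal N)$.*
4. *$Q(\mathcal N\otimes\mathcal K)=Q^{(1)}(\mathcal N)+Q(\mathcal K)$ for every degradable channel $\mathcal K$.*
5. *For some $q\in(0,1/2]$, the equality in item 4 holds for $\mathcal K=\mathcal E_{q,M}$ and all $M$.*

*Proof.* We verify (H1) and (H2) with $\Lambda$ depending only on $m$.

In case (A), $I_c(\rho,\mathcal N)\to S(\rho)$ uniformly as $\varepsilon\to0$. For small $\varepsilon_m$, every maximizer therefore satisfies $\tau,\beta\ge I/(2d)$, and is stationary. The inequality $\rho_{AR}\le d\,I\otimes\rho_R$ gives (H1) with $\Lambda=2m^2$. The bound on $\beta$ gives (H2).

In case (B), let $\mathcal V$ be any operator space invariant under the group, with a basis $V_a$ orthonormal for $|\cdot|_\pi$. Schur's lemma gives
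$$
\sum_aV_aV_a^\dagger=\sum_aV_a^\dagger V_a=(\dim\mathcal V)\,I. \tag{22}
$$
Hence $\|V\|^2\le(\dim\mathcal V)|V|_\pi^2$ on $\mathcal V$. The space $\mathcal S=(\mathcal N^\dagger)^{-1}\operatorname{span}\{K_\nu^\dagger K_\mu\}$ is invariant and has dimension at most $m^2$. So $\mathcal T$ is invariant, and (H2) holds with $\Lambda=m^4$.

Let $k\le m$ be the Kraus rank. Applying (22) to the Kraus span shows that the positive operator $\sigma^{-1/2}\rho_{ER}\,\sigma^{-1/2}$ has marginal $k\rho_R$. It is therefore at most $k^2I\otimes\rho_R$, which proves (H1).

Proposition 1 and Eqs. (2) and (4) now give the first two assertions and the implication $1\Rightarrow2$. Equations (1) and (2) give $2\Rightarrow3\Rightarrow5$ and $2\Rightarrow4\Rightarrow5$. Lemma 1 and Theorem 1 give $5\Rightarrow1$. ∎

By (1), the channels that satisfy these conditions are also additive with one another.

### B. The spin threshold

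**Theorem 3 (NLS channels).** *There is $p_0>0$, independent of $j$, such that the following hold for $0<p\le p_0$.*

*(a) If $j\ge3/2$, then $Q(\mathscr M_{j,p})=Q_{ss}(\mathscr M_{j,p})=q_j(p)$, and $Q(\mathscr M_{j,p}\otimes\mathcal K)=q_j(p)+Q(\mathcal K)$ for every degradable $\mathcal K$.*

*(b) If $j\in\{1/2,1\}$, then $Q(\mathscr M_{j,p})=q_j(p)$. However, $Q(\mathscr M_{j,p}\otimes\mathcal E_{q,M})>q_j(p)+Q(\mathcal E_{q,M})$ for every $q\in(0,1/2]$ and all sufficiently large $M$.*

*None of these channels is degradable.*

*Proof.* Apply Theorem 2(B) with $m=4$, taking $p_0\le10^{-6}$. The forms $r_B$ and $r_E$ are rotation invariant. Operator space splits without multiplicity into tensor ranks $\ell=0,\dots,2j$, so it suffices to test one $Z$ of each rank. Normalize $|Z|_\pi=1$. The Casimir identity $\sum_k[J_k,[J_k,Z]]=\ell(\ell+1)Z$ gives
$$
r_B=\Big(1-\frac{p\,\ell(\ell+1)}{2\kappa}\Big)^2 .
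$$

For $\ell=0$, both forms equal one. For $\ell\ge3$, $r_E=0$, because products of two Kraus operators have tensor rank at most two. For $\ell=2$, the identity Kraus operator contributes nothing to (6), so $r_E\le p<r_B$.

For $\ell=1$, use the orthonormal operators $V_k=\sqrt3L_k$ and take $Z=V_3$. We have $\operatorname{tr}(\pi J_aJ_bJ_c)=i\kappa\,\epsilon_{abc}/6$. For $k=1,2$, the projection of $V_kV_3$ onto the Kraus span therefore has squared norm $3/(4\kappa)$. For $k=3$ it has squared norm one. Equation (6) gives
$$
r_E=1-p+\frac p3\Big(1+\frac3{2\kappa}\Big),\qquad
r_B-r_E=p\Big(\frac23-\frac5{2\kappa}\Big)+\frac{p^2}{\kappa^2}. \tag{23}
$$
This difference is positive for $\kappa\ge15/4$ and negative for $\kappa\in\{3/4,2\}$. Theorems 1 and 2 give (a) and the strict inequality in (b). The equality in (b) follows from $Q^{(1)}=q_j(p)$ and Ref. [8, Theorem 1.1], which gives $Q=Q^{(1)}$ when $\frac12\|\mathcal N-\mathrm{id}\|_\diamond\le10^{-5}/d$.

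Finally, label the Kraus operators by $0,1,2,3$. Then
$$
\Theta(|0\rangle\langle0|)=(1-p)I,\qquad\sum_{k=1}^3\Theta(|k\rangle\langle k|)=pI,\qquad\Theta(|0\rangle\langle k|)=\frac{\sqrt{p(1-p)}}{1-p/\kappa}L_k .
$$
Complete positivity would force $\Theta(|k\rangle\langle k|)\ge pL_k^2/(1-p/\kappa)^2$. Summing over $k$ gives a contradiction. ∎

At $j=3/2$ the linear term in (23) vanishes. This case is decided by the quadratic term, which is why the comparison in Sec. IV must lose no multiplicative constant.

## VI. Failure of hashing at arbitrarily low Pauli noise

Let $\mathcal D_{M,q}(X)=(1-q)X+q\operatorname{tr}(X)\pi_M$. When $M$ is a power of two, this is a Pauli channel with error probability at most $q$. The hashing rate of a Pauli channel is its coherent information at $\pi$.

**Theorem 4 (No dimension-free hashing interval).** *Let $0<p\le10^{-4}$, and let $k\ge3p^{-1}\ln^2(8/p)$ be an integer. The $k$-qubit Pauli channel*
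$$
\mathcal N=\mathcal D_{2,p/2}\otimes\mathcal D_{2^{k-1},p/2}
$$
*has total error probability at most $p$, and $Q(\mathcal N)>Q^{(1)}(\mathcal N)=I_c(\pi,\mathcal N)$.*

*Proof.* Appendix A proves the one-use equality. Put
$$
q=p/2,\qquad L=\ln(4/q),\qquad M=2^{k-1},\qquad w=\lfloor L/(2q)\rfloor .
$$
For $\mathcal D_{2,q}$ and a nonidentity Pauli operator $Z$, we have $r_B=(1-q)^2$. Equation (6) gives $r_E=1$, because the Kraus rank is full. Also $\sigma\ge e^{-L}I$ and $r_B^w\le q/2$.

Use the input from the proof of Theorem 1. On the receiver side of Lemma 2, $G$ is now unitary and $\Delta$ is proportional to $\omega$. The receiver's relative entropy is therefore at most $r_B^w\ln M$, with no additive error. The left side of (9) is at least
$$
q(\ln M-wL-\ln2)-\frac q2\ln M\ge\Big(\frac{3\ln2}4-\frac12\Big)L^2-2q>2,
$$
since $L^2>127$.

The channel $\mathcal D_{M,q}$ is obtained from $\mathcal E_{q,M}$ by preparing $\pi_M$ after an erasure and discarding the binary flag. Discarding a classical bit lowers coherent information by at most $\ln2$. Data processing also gives $I_c(\pi_M,\mathcal D_{M,q})\le(1-2q)\ln M$. Hence
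$$
I_c(\rho_M,\mathcal D_{2,q}^{\otimes wM}\otimes\mathcal D_{M,q})>wM\,I_c(\pi_2,\mathcal D_{2,q})+I_c(\pi_M,\mathcal D_{M,q}).
$$
Adding $wM-1$ copies of $\mathcal D_{M,q}$ with maximally mixed inputs completes the proof. ∎

The bound on the Kraus rank in Theorem 2(B) cannot be dropped. If it could, the theorem would apply to erasure-type fingerprints only through its dichotomy, but its accompanying role in guaranteeing single-letter formulas should be read with Theorem 4 in mind: irreducible covariance and small noise alone do not make the capacity single-letter. We claim only this last statement, and do not decide whether the equivalence itself survives at unbounded Kraus rank.

## VII. The optimal order of the single-letter radius

Mao and Fang [8] define the recovery error and the stability radius by
$$
r_{\rm rec}(\mathcal N)=\min_{\mathcal R}\tfrac12\|\mathcal R\circ\mathcal N-\mathrm{id}\|_\diamond,\qquad
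R_d=\inf\{r_{\rm rec}(\mathcal N):Q(\mathcal N)>Q^{(1)}(\mathcal N)\}.
$$
Here $\mathcal R$ is a channel, and $\mathcal N$ has input dimension $d$ and any finite output dimension. They prove $R_d\ge10^{-5}/d$.

**Theorem 5 (Sharp radius).** *For every $d\ge50$ there is a channel $\mathcal N$ with input dimension $d$ such that $r_{\rm rec}(\mathcal N)\le7/d$ and $Q^{(1)}(\mathcal N^{\otimes2})>2Q^{(1)}(\mathcal N)$. Consequently $R_d=\Theta(1/d)$.*

The idea is that damping of strength about $1/d$ can leave two input levels unused at the optimum, with no first-order cost for using them. These levels then serve as a side system for another use.

Write $\mathbb C^d=H\oplus F$, with $\dim H=n=d-2$ and $\dim F=2$. Let $P_H,P_F$ be the projections. Define $\mathcal A_{a,\nu}$ by the Kraus operators
$$
P_F+\sqrt{1-a-\nu}\,P_H,\qquad\sqrt{a/2}\,|f\rangle\langle i|,\qquad\sqrt{\frac\nu{n^2-1}}\,W. \tag{24}
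$$
Here $f$ and $i$ run over bases of $F$ and $H$, and $W$ runs over the nonidentity Weyl unitaries on $H$. Appendix B proves the following.

**Lemma 3.** *For $n\ge48$ there are arbitrarily small $\nu>0$ and corresponding $a\in[1/n,4/n]$ for which $\tau=P_H/n$ is stationary and maximizes $I_c(\cdot,\mathcal A_{a,\nu})$.*

*Proof of Theorem 5.* Fix such a channel $\mathcal A$, and put $I_0=Q^{(1)}(\mathcal A)$ and $\mathcal E=\mathcal E_{1/2,d}$. Take the flagged mixture
$$
\mathcal N=(1-\eta)\mathcal A\oplus\eta\,\mathcal E,\qquad\eta>0 .
$$
Since $\|\mathcal A-\mathrm{id}\|_\diamond\le3(a+\nu)$, for small $\nu$ and $\eta$ we have
$$
r_{\rm rec}(\mathcal N)\le\frac6{d-2}+\frac{3\nu}2+\eta\le\frac7d .
$$
The coherent informations of $\mathcal E$ and $\mathcal E\otimes\mathcal E$ vanish identically. Hence $Q^{(1)}(\mathcal N)=(1-\eta)I_0$, and
$$
I_c(\rho,\mathcal N^{\otimes2})=(1-\eta)^2I_c(\rho,\mathcal A\otimes\mathcal A)+\eta(1-\eta)\big[I_c(\rho,\mathcal A\otimes\mathcal E)+I_c(\rho,\mathcal E\otimes\mathcal A)\big]. \tag{25}
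$$

*A useful side system.* Let $Z$ be a nonidentity Weyl unitary on $H$. The operators $K_\mu\sqrt\tau$ span all maps $H\to\mathbb C^d$, so (6) gives $r_E(Z)=1$. Direct calculation gives $r_B(Z)\le1-a$. On $H\otimes F$, put
$$
\zeta=V\tau V^\dagger,\qquad V=\sqrt{1-s}\,I\otimes|0\rangle+\sqrt s\,Z\otimes|1\rangle .
$$
Its first marginal is $\tau$. For $\Phi\in\{\mathcal A,\mathcal A^c\}$, in the notation of (8),
$$
(\Phi\otimes\mathrm{id})(\zeta)=\begin{pmatrix}(1-s)\omega&\sqrt{s(1-s)}\,\omega Y^\dagger\\ \sqrt{s(1-s)}\,Y\omega&s(Y\omega Y^\dagger+\Delta)\end{pmatrix}.
$$
By a Schur complement, its eigenvalues are those of $\omega$ up to $O(s)$, together with those of $s\Delta$ up to $O(s^2)$. Its entropy is $S(\omega)+(1-r_\Phi)s\ln(1/s)+O(s)$. For a sufficiently small fixed $s$, therefore,
$$
\gamma:=[S(BF)-S(EF)]_\zeta-I_0=(r_E-r_B)s\ln(1/s)+O(s)>0 .
$$

*The two-use input.* Take $\rho_t=(1-t)\tau\otimes\tau+t\zeta$, with the factor $F$ of $\zeta$ inside the second input $A_2$. Below, $B_i$ and $E_i$ are the outputs of $\mathcal A$. Stationarity gives $I_c(\rho_t,\mathcal A\otimes\mathcal A)=2I_0+O(t^2)$. Next,
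$$
I_c(\rho_t,\mathcal A\otimes\mathcal E)=\tfrac12[S(B_1A_2)-S(E_1A_2)]+\tfrac12[S(B_1)-S(E_1)]=I_0+\frac{t\gamma}2 .
$$
The last step uses that the first marginal of $\rho_t$ is $\tau$, and that its two terms have orthogonal supports on $A_2$.

With the uses exchanged, apply (4) with $R=A_1$ and with $R$ trivial. The system $A_1$ has marginal $\tau$, which is faithful on $H$. All the relative entropies are then $O(t^2)$, so $I_c(\rho_t,\mathcal E\otimes\mathcal A)=I_0+O(t^2)$. Equation (25) becomes
$$
I_c(\rho_t,\mathcal N^{\otimes2})=2Q^{(1)}(\mathcal N)+\tfrac12\eta(1-\eta)\gamma\,t+O(t^2).
$$
Small $t>0$ gives the strict inequality. ∎

## VIII. Conclusion

For the low-noise channels of Theorem 2, an averaged Schwarz inequality decides whether the single-letter rate stays exact in the presence of degradable channels. For the NLS family this gives a threshold at spin $3/2$, on a noise interval common to all spins. Single-letter capacity does not share the full uniformity of approximate degradability. It fails for Pauli channels at arbitrarily low noise, and its radius for general channels has order $1/d$.

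We have not evaluated $\varepsilon_m$ or $p_0$, and the proof gives very small values. Among Pauli channels, the single-letter radius lies between order $1/d$ and order $(\ln\ln d)^2/\ln d$. Our Pauli example has unequal error weights. It therefore leaves open whether hashing is optimal for the uniform qudit depolarizing channel on an interval independent of the dimension.

## Appendix A: One-use optimality for Pauli channels

Let $\mathcal N=(1-p')\mathrm{id}+p'\mathcal L$ be a Pauli channel in dimension $d$. Here $\mathcal L$ is a mixture of nonidentity Pauli conjugations and $0<p'\le p\le10^{-4}$. By (4), it suffices to prove $D_E\le D_B$ for trivial $R$.

Put $f=d\rho$, $\langle X\rangle=\operatorname{tr}(\pi X)$, and $\mathsf D=D(\rho\|\pi)=\langle\phi(f)\rangle$, where $\phi(u)=u\ln u-u+1$. We use
$$
\phi(u)\ge\frac{(u-1)^2}{2(1+u)},\qquad\phi(u)\ge u-2. \tag{A1}
$$

*The receiver.* Let $G=\ln[(I+f)/2]$. Then $\langle e^G\rangle=1$, and $(1+u)/2\ge\sqrt u$ gives $\operatorname{tr}(\rho G)\ge\mathsf D/2$. Also
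$$
\langle e^{-G}\rangle=1+\Big\langle\frac{(f-I)^2}{2(I+f)}\Big\rangle\le1+\mathsf D .
$$
The Gibbs variational principle gives
$$
-\operatorname{tr}[\mathcal L(\rho)G]\le D(\mathcal L(\rho)\|\pi)+\ln\langle e^{-G}\rangle\le2\mathsf D .
$$
A second application gives
$$
D_B\ge\operatorname{tr}[\mathcal N(\rho)G]\ge\Big(\frac12-\frac{5p}2\Big)\mathsf D\ge0.49\,\mathsf D .
$$

*The environment.* Let $\mathcal P$ pinch $E$ into its no-error and error sectors, and put $\chi(\rho)=D(\rho_E\|\mathcal P(\rho_E))$. Since $\mathcal P(\rho_E)=(1-p')\oplus p'\mathcal L^c(\rho)$, data processing gives
$$
D_E=D(\mathcal P(\rho_E)\|\sigma)+\chi(\rho)\le p\mathsf D+\chi(\rho).
$$
The function $\chi$ is convex and at most $h(p)$. Let $p_e$ be the probability of the Pauli error $e$. Relative entropy is at most the sandwiched Rényi divergence of order two [21], so
$$
\chi(\rho)\le D_E\le\ln\|\sigma^{-1/4}\rho_E\sigma^{-1/4}\|_2^2
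=\ln\sum_Z|\operatorname{tr}(\rho Z)|^2\sum_e\sqrt{p_ep_{eZ}}\le3\sqrt p\,\operatorname{Var}(f).
$$
Here $Z$ runs over Pauli operators and $\operatorname{Var}(f)=\langle f^2\rangle-\langle f\rangle^2$. The last step uses that the inner sum is at most $2\sqrt p+p$ for $Z\ne I$.

Split $f=\min(f,2)+(f-2)_+$ and put $s=\langle(f-2)_+\rangle$. By (A1), $s\le\mathsf D$ and $\operatorname{Var}(\min(f,2))\le6\mathsf D$. If $s\le1/2$, convexity gives
$$
\chi(\rho)\le s\,h(p)+\frac{18\sqrt p\,\mathsf D}{1-s}\le\big(h(p)+36\sqrt p\big)\mathsf D .
$$
If $s>1/2$, then $\chi(\rho)\le h(p)\le2h(p)\mathsf D$. In both cases $D_E\le0.37\,\mathsf D\le D_B$. ∎

## Appendix B: Proof of Lemma 3

*Stationarity.* For (24) and $\tau=P_H/n$,
$$
\beta=\frac a2P_F+\frac{1-a}nP_H .
$$
The state $\sigma$ is diagonal, with entries $1-a-\nu$, $a/(2n)$, and $\nu/(n^2-1)$ for the three types of Kraus operator. The left side of (3) has the form $\gamma_FP_F+\gamma_HP_H$, where
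$$
\gamma_F=\ln\frac{2(1-a-\nu)}a,\qquad\gamma_H=I_c(\tau,\mathcal A_{a,\nu}).
$$
Both coefficients extend continuously to $\nu=0$, where
$$
\gamma_F-\gamma_H=\ln\frac{2(1-a)}{an}+2a\ln n .
$$
For $n\ge48$, this is positive at $a=1/n$ and negative at $a=4/n$. For each small $\nu>0$, some $a(\nu)$ in this interval therefore makes $\tau$ stationary. Choose $\nu_k\to0$ with $a(\nu_k)\to a$. Then $\tau$ is also stationary for $\mathcal A_{a,0}$.

*The limiting channel.* The Kraus operators give $\mathcal A_{a,0}^c=\mathcal A_{a/(1-a),0}^c\circ\mathcal A_{a,0}$. Thus $\mathcal A_{a,0}$ is degradable, and its coherent information is concave.

The Hessian of $-S$ at a diagonal state with entries $s_k$ is $\sum_{k,l}|X_{kl}|^2/\mathsf L(s_k,s_l)$, where $\mathsf L$ is the logarithmic mean. Traceless Hermitian input directions split into four sectors, which are orthogonal for both output Hessians. The two Hessians take the following values.

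| Direction $X$ | Receiver | Environment |
|---|---|---|
| traceless on $H$ | $(1-a)n\operatorname{tr}X^2$ | $an\operatorname{tr}X^2$ |
| traceless on $F$ | $(2/a)\operatorname{tr}X^2$ | $0$ |
| off-diagonal between $H$ and $F$ | $\operatorname{tr}X^2/\mathsf L\big(\frac a{2(1-a)},\frac1n\big)$ | $\operatorname{tr}X^2/\mathsf L\big(\frac{2(1-a)}a,\frac1n\big)$ |
| $P_F/2-P_H/n$ | $(1-a)/a$ | $a/(1-a)$ |

The receiver's entry is strictly larger in each row. So the Hessian of $I_c(\cdot,\mathcal A_{a,0})$ is negative definite at $\tau$, and $\tau$ is its unique maximizer.

*Stability.* Let $I_k=I_c(\cdot,\mathcal A_{a(\nu_k),\nu_k})$. Some environment eigenvalues tend to zero, so convergence of the Hessians needs an argument.

The linear maps
$$
X\mapsto\sigma^{-1/2}\mathcal A^c_{a(\nu_k),\nu_k}(X)\,\sigma^{-1/2}
$$
send $\tau$ to $I$. They are bounded uniformly in $k$, because the operators $K_\mu/\sqrt{\sigma_{\mu\mu}}$ are. The same holds at the receiver. On a fixed complex neighborhood of $\tau$, both outputs therefore have positive definite Hermitian part, and their spectra lie in the open right half-plane.

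Hence $I_k$ extends holomorphically to this neighborhood, as a signed sum of $z\ln z$ over output eigenvalues. Eigenvalues vary continuously, and $z\ln z$ is continuous on the closed right half-plane. These extensions thus converge uniformly to that of $I_c(\cdot,\mathcal A_{a,0})$. By Cauchy's estimates, their Hessians converge uniformly on a smaller neighborhood.

For large $k$, $I_k$ is therefore concave on a fixed ball about $\tau$, where stationarity makes $\tau$ a maximizer. On states outside this ball, uniform convergence and uniqueness of the limiting maximizer give $I_k(\rho)<I_k(\tau)$. ∎
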